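# Adaptive Learning of Spectral Control Variates for Query-Optimal Medoid Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The medoid of a dataset is the point with the smallest average distance to the others. The standard way to approximate it within a factor $1+\epsilon$ averages randomly sampled distances and uses $O(n/\epsilon^2)$ distance evaluations. We determine, up to logarithmic factors, how many evaluations are needed in every $\ell_p$ space of unrestricted dimension. The answer is $n/\epsilon$ for $1\le p\le 2$ and $n/\epsilon^{2p/(p+2)}$ for $p>2$, capped at $n^2$. The rate $n/\epsilon$ also holds for the Jaccard distance. Our algorithm reads a few rows of the distance matrix and uses them to build a matched filter, with a confidence interval, for every other row. A halving scheme then moves the budget to the rows whose intervals are still wide. The same method estimates all row averages of an arbitrary bounded matrix, at a cost governed by its singular values. Our lower bounds hold for all adaptive algorithms.

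## 1 Introduction

Clustering and centrality computations often need one representative of a dataset, chosen from the data itself. Given points $x_1,\dots,x_n$ in a metric space, with repetitions allowed, let $D_{ij}$ be the distance between $x_i$ and $x_j$, and set
$$a_i=\frac1n\sum_{j=1}^n D_{ij},\qquad a^*=\min_i a_i .$$
A point with $a_i\le(1+\epsilon)a^*$ is a *$(1+\epsilon)$-medoid*. We consider algorithms that see the data only through distance queries, and we count those queries.

Indyk [1] showed that $O(n/\epsilon^2)$ queries suffice in any metric. Chechik, Cohen and Kaplan [2] estimate every $a_i$ to relative error $\epsilon$ with an extra logarithmic factor. Bagaria et al. [3] treated the points as arms of a bandit. Baharav and Tse [4] obtained large savings by exploiting correlation between the arms, and left open the problem of lower bounds for algorithms that may choose both ends of a query. This leaves a basic question. How much can the geometry of high-dimensional data save over the Monte Carlo rate $\epsilon^{-2}$?

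We answer it using an idea that Kamath, Baharav and Shomorony [5] developed for sequence alignment. They observe a random matrix whose mean has rank one, and colour its rows red and blue. The red rows estimate the right singular vector, which serves as a matched filter for each blue row. This gives one confidence interval per row, so Sequential Halving [6] can allocate the budget.

A distance matrix is deterministic and may have full rank. We therefore let the red rows supply a whole subspace, and use the filtered row as a control variate. The intervals are then valid for every matrix, and the spectrum affects only their width.

**Main contributions:** We settle the worst-case query complexity of the $(1+\epsilon)$-medoid for the following families. Every entry is capped at $n^2$, and $\tilde\Theta$ hides powers of $\log n$ for fixed $p$.

| Distance | Queries | Theorems |
|---|---|---|
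| $\ell_p$ with $1\le p\le2$, Jaccard, metrics of negative type | $\tilde\Theta(n/\epsilon)$ | 3 and 5 |
| $\ell_p$ with $2<p<\infty$ | $\tilde\Theta(n/\epsilon^{2p/(p+2)})$ | 4 and 5 |
| $\ell_\infty$, equivalently all metrics | $\Theta(n/\epsilon^2)$ | 5, with [1] |

For example, $\ell_4$ costs $n/\epsilon^{4/3}$. To our knowledge, no dimension-free bound below $n/\epsilon^2$ was known for any $p>2$. Our algorithms estimate all the $a_i$ at once. They follow from a result about arbitrary matrices (Theorem 2), whose dependence on the effective dimension is also optimal (Theorem 6).

**Related work:** Newling and Fleuret [7] find exact medoids in subquadratic time in fixed dimension, under distributional assumptions. Carmel and Krauthgamer [8] give coresets for $\ell_1$ and Jaccard medians whose size scales as $\epsilon^{-2}$. Chang [9] proves lower bounds for deterministic algorithms.

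The closest upper bounds come from discrepancy theory and kernel thinning [10, 11]. They give the row averages of a bounded positive semidefinite kernel from about $1/\epsilon$ evaluations per row, and so anticipate the exponent in Theorem 3. They rely on a Hilbert space structure that $\ell_p$ distances lack for $p>2$. Sublinear low-rank approximation of distance matrices [12, 13] controls the Frobenius error, whereas we need a guarantee for each row.

Several of our tools are borrowed. Least squares with leverage sampling, and its use as a control variate, are known [14, 15]. Sampling a few vectors and discarding those they explain is a scheme of Chierichetti et al. [16]. The exchangeability argument in Lemma 1 follows Cohen et al. [17]. Lemma 3 adapts the distance oracles of Thorup and Zwick [18]. The first step of Lemma 2 is a matrix form of classical eigenvalue estimates for operators on $L_p$ [19].

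**Outline of manuscript:** Section 2 defines row-average models. Section 3 builds the estimator and its confidence intervals. Section 4 gives the adaptive algorithm and applies it to medoids. Section 5 states the lower bounds. The longer proofs are in the appendices.

## 2 Row-Average Models

Let $B\in\mathbb R^{n\times m}$ be an unknown matrix with rows $b_1,\dots,b_n$. A query reveals one entry. We are given $1$-Lipschitz *links* $\phi_{ij}:\mathbb R\to[-1,1]$ and want to estimate
$$\mu_i=\frac1m\sum_{j=1}^m\phi_{ij}(B_{ij}),\qquad i=1,\dots,n.$$
The default link is $\mathrm{clip}$, the projection onto $[-1,1]$. Throughout, $\epsilon,\delta\in(0,1)$.

We give $\mathbb R^m$ the norm $\|v\|^2=\frac1m\sum_jv_j^2$ and the matching inner product. The ordinary Euclidean norm is written $|\cdot|$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B/\sqrt{nm}$. The normalised Schatten norms and the *effective dimension* are
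$$\|B\|_{S_\kappa}=\Big(\sum_l\sigma_l^\kappa\Big)^{1/\kappa},\qquad d_\epsilon(B)=\sum_l\min\Big(1,\frac{\sigma_l^2}{\epsilon^2}\Big).$$
Since $\min(1,x^2)\le x^\kappa$ for $x\ge0$ and $1\le\kappa\le2$,
$$d_\epsilon(B)\le\min\Big\{\operatorname{rank}B,\ \big(\|B\|_{S_\kappa}/\epsilon\big)^\kappa\Big\}.\tag{1}$$

**Kernel sums:** A positive semidefinite $B$ with diagonal at most $1$ has $\|B\|_{S_1}\le1$, so $d_\epsilon(B)\le1/\epsilon$. For $y\in[-1,1]^n$, the links $y_j\,\mathrm{clip}(\cdot)$ give $\mu=By/n$.

**Average distances:** Distances are unbounded, so we first centre them. Draw $u$ data points uniformly and independently, and read their rows. Let $z_1$ be the one with the smallest average distance. Put $r_i=D(x_i,z_1)$ and $\bar r=\frac1n\sum_ir_i$.

At least half of the points lie within $2a^*$ of the medoid, and these have average distance at most $3a^*$. The triangle inequality also gives $r_i\le a_i+\bar r$. Hence, with probability at least $1-2^{-u}$,
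$$\bar r\le3a^*\quad\text{and}\quad r_i\le4a_i\ \text{ for all }i.\tag{2}$$
If $\bar r=0$, all points coincide. Otherwise, with the default link, take
$$B_{ij}=\frac{r_i+r_j-D_{ij}}{2(r_i+\bar r)}\in[0,1],\qquad\text{so that}\qquad a_i=(r_i+\bar r)(1-2\mu_i).\tag{3}$$
Estimates of all the $a_i$ with relative error $\epsilon/3$ yield a $(1+\epsilon)$-medoid, so we state our upper bounds for estimation.

## 3 Spectral Control Variates

Suppose we know a subspace $V\subseteq\mathbb R^m$ that nearly contains $b_i$. A few entries of $b_i$ then determine a prediction $\hat b\in V$ of the whole row. When $V$ is a line, this is a subsampled matched filter. Averaging the prediction costs no queries, so only the prediction error has to be sampled.

**Algorithm 1: Estimation of one row average**

1. **Input:** a row index $i$, a subspace $V$ of dimension $k$, a sample size $h$, and $\lambda\ge1$.
2. Take an orthonormal basis $v_1,\dots,v_k$ of $V$, and set $f_j=(v_1(j),\dots,v_k(j))$.
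3. Query row $i$ at $h$ independent columns, drawn with probabilities $|f_j|^2/(km)$. Let $\hat c$ minimise the sum of $(B_{ij}-c^Tf_j)^2/|f_j|^2$ over these draws. Set $\hat b_j=\hat c^Tf_j$. If $k=0$, set $\hat b=0$ instead.
4. Query $h$ fresh, independent, uniform columns. Let $\bar Z$ and $S^2$ be the mean and unbiased sample variance of the values $Z=\phi_{ij}(B_{ij})-\phi_{ij}(\hat b_j)$.
5. **Return** the estimate $\hat\mu_i=\frac1m\sum_j\phi_{ij}(\hat b_j)+\bar Z$ and the radius $w=\sqrt{2\lambda S^2/h}+10\lambda/h$.

**Theorem 1.** *Let $h\ge15$. For every $B$ and $V$, Algorithm 1 satisfies the following.*

*(a) $\mathbb P(|\hat\mu_i-\mu_i|>w)\le4e^{-\lambda}$.*

*(b) If $k=0$ or $h\ge320k\ln(ek)$, then with probability at least $19/20$,*
$$w\le\operatorname{dist}(b_i,V)\sqrt{160\lambda/h}+10\lambda/h.$$

The proof is in Appendix A. To find $V$, we read some red rows and take their span. Without a spectral gap, this span need not be close to a singular subspace of $B$. It is nevertheless close to most blue rows, as we prove in Appendix B.

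**Lemma 1.** *Let $I$ be any set of more than $k\ge1$ rows. Let $V$ be the span of a uniformly random $k$-subset of $I$, and let $i$ be uniform among the other rows of $I$. Then*
$$\mathbb P\Big(\operatorname{dist}(b_i,V)^2>\frac{k\epsilon^2n}{|I|}\Big)\le\frac{2d_\epsilon(B)}{k}.$$

## 4 From confidence intervals to adaptive algorithms

### 4.1 Estimating all row averages

A medoid may be an atypical point, so explaining most rows is not enough. We retire the rows with short intervals and draw new red rows from those that remain. As the active set $I$ shrinks, the variance bound in Lemma 1 grows like $n/|I|$. Giving each round the same budget increases the number of samples per row by the same factor.

**Algorithm 2: Adaptive spectral averaging**

1. **Input:** $\epsilon,\delta$. Set $\lambda=\lceil2\ln(5n^2/\delta)\rceil$ and $I=\{1,\dots,n\}$.
2. For $\Delta=\lceil1/\epsilon\rceil,\,2\lceil1/\epsilon\rceil,\,4\lceil1/\epsilon\rceil,\dots$, perform $\lambda$ rounds of the following.
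   - If $|I|\le40\Delta$, read the rows in $I$, record their exact $\mu_i$, and **return** all recorded values.
   - Choose a uniformly random set of $40\Delta$ red rows from $I$. Read them, record their exact $\mu_i$, and let $V$ be their span.
   - Run Algorithm 1 on every other row of $I$, with $h=\lceil2^{15}\lambda\Delta n/|I|\rceil$. Record $\hat\mu_i$ whenever $w\le\epsilon$.
   - Remove all rows with a recorded value from $I$.

**Theorem 2.** *For every $B$ and all links, with probability at least $1-\delta$, Algorithm 2 returns estimates with $\max_i|\hat\mu_i-\mu_i|\le\epsilon$ and makes*
$$O\Big((n+m)\big(d_\epsilon(B)+1/\epsilon\big)\log^2(2n/\delta)\Big)$$
*queries.*

The proof is in Appendix C. The algorithm is not told $d_\epsilon(B)$, and it needs no symmetry, incoherence or conditioning assumption.

### 4.2 Metrics of negative type

A metric has *negative type* if $\sqrt D$ embeds isometrically in a Hilbert space. This holds for $\ell_p$ with $1\le p\le2$ [20]. It also holds for the Jaccard distance, which is the probability that two min-hashes differ.

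**Theorem 3.** *In a metric of negative type, all the $a_i$ can be estimated to relative error $\epsilon$, with probability at least $1-\delta$, using $O((n/\epsilon)\log^2(2n/\delta))$ queries.*

*Proof.* Choose $z_1$ with $u=\lceil\log_2(2/\delta)\rceil$. Run Algorithm 2 on (3) with parameters $\epsilon/14$ and $\delta/2$. By (2), $2(r_i+\bar r)\le14a_i$, which gives the accuracy.

Let $\psi_i$ be the Hilbert space image of $x_i$, with $z_1$ at the origin. Then $|\psi_i|^2=r_i$ and $B_{ij}=\langle\psi_i,\psi_j\rangle/(r_i+\bar r)$. The trace norm of a product is at most the product of the Frobenius norms. Using $(r_i+\bar r)^2\ge4r_i\bar r$,
$$\|B\|_{S_1}\le\Big(\frac1n\sum_i\frac{r_i}{(r_i+\bar r)^2}\Big)^{1/2}\bar r^{1/2}\le\frac12 .$$
Now apply (1) and Theorem 2. ∎

### 4.3 The spaces $\ell_p$ with $p>2$

Here $\ell_p$ has any finite dimension, $2<p<\infty$, and $\kappa=2p/(p+2)$. Constants $C_p$ depend only on $p$.

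We fit the $p$-th powers of the distances and let the links take the root. Fix a centre $z$ and write $\rho_i=D(x_i,z)$. For rows with $\rho_i>0$, define
$$B^z_{ij}=\frac{D_{ij}^p-\rho_j^p}{p\,\rho_i(\rho_i+\rho_j)^{p-1}}.\tag{4}$$

**Lemma 2.** *For any such rows and any $m$ columns, $\|B^z\|_{S_\kappa}\le C_p(1+\log_2m)$.*

The proof is in Appendix D. Taking the root magnifies errors when $D_{ij}$ is much smaller than $\rho_i+\rho_j$, so each pair needs a nearby centre.

Keep $z_1$ from Section 2 and draw data points $z_2,\dots,z_M$ uniformly and independently. Read all distances to these centres. Define
$$t_i=\min_\ell D(x_i,z_\ell),\qquad\tilde D_{ij}=\max(D_{ij},t_i),$$
$$H_i=\{1\}\cup\Big\{\ell\ge2:\ D(x_i,z_\ell)<\min_{\ell'\le\ell/2}D(x_i,z_{\ell'})\Big\}.$$

**Lemma 3.** *In any metric, $\mathbb E|H_i|\le1+3\ln M$. Moreover, every pair $i,j$ has some $\ell\in H_i\cap H_j$ with*
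$$D(x_i,z_\ell)+D(x_j,z_\ell)\le\Lambda\tilde D_{ij},\qquad\Lambda=2\log_2M+3.$$

Each point thus uses few centres on average, and each pair shares a good one. Running Algorithm 2 once per centre gives the following result. Both statements are proved in Appendix E.

**Theorem 4.** *For $n\ge2$ points in $\ell_p$ with $2<p<\infty$, all the $a_i$ can be estimated to relative error $\epsilon$, with probability at least $9/10$, using at most*
$$C_p\,n\,\epsilon^{-2p/(p+2)}\log^{2p+5}n$$
*distance queries.*

Taking coordinatewise medians over $O(\log(n/\delta))$ runs raises the success probability to $1-\delta$.

## 5 Lower Bounds

Let $\kappa(p)=\max\{1,2p/(p+2)\}$, with $\kappa(\infty)=2$.

**Theorem 5.** *Fix $p\in[1,\infty]$. For $\epsilon$ small enough and $n$ large enough, both in terms of $p$ only, any randomised algorithm that finds a $(1+\epsilon)$-medoid of every $n$ points in $\ell_p$ with probability at least $2/3$ needs*
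$$\Omega_p\big(n\min\{n,\epsilon^{-\kappa(p)}\}\big)$$
*queries in the worst case. The same holds for the Jaccard distance with exponent $1$.*

We hide a slightly heavier row in a binary matrix and encode the rows as points. The difficulty is that the distance between two such points could reveal many bits at once. For $p>2$, extra coordinates let us make all these distances exactly equal. Each instance has a unique $(1+\epsilon)$-medoid, so the bound also applies to exact identification with a relative gap of $\epsilon$.

The same matrices show that both terms of Theorem 2 are needed.

**Theorem 6.** *Let $\epsilon$ be below an absolute constant, let $1\le\Delta\le\epsilon^{-2}$, and let $n\ge\Delta+1/\epsilon$. Estimating all row averages to accuracy $\epsilon$ with probability at least $2/3$, for every $B\in[0,1]^{n\times n}$ with $d_\epsilon(B)\le\Delta$, requires $\Omega(n(\Delta+1/\epsilon))$ queries.*

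Both theorems are proved in Appendix F.

## 6 Discussion

Row splitting and matched filtering remain useful for matrices that are neither random nor of low rank. Combined with halving, they give the optimal accuracy exponent for medoids in every $\ell_p$ space.

Our bounds count queries. The remaining arithmetic is polynomial, and we do not claim a faster running time. Theorem 4 requires knowing $p$, and its logarithmic factor grows with $p$. Our lower bounds are worst-case, so an instance-by-instance characterisation of the kind sought in [4] remains open. The exponent for edit distance is another natural question.

## Broader Impact

This work is theoretical. Its savings matter most when a comparison requires a measurement or a long computation. The confidence intervals remain valid when the data have no spectral structure. We have not optimised the constants or tested the algorithms experimentally.

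# Appendices

## A Proof of Theorem 1

**(a)** We use the empirical Bernstein inequality [21, Theorem 4]. For $h$ i.i.d. variables in $[0,1]$ with unbiased sample variance $S^2$, the true mean exceeds the sample mean by more than
$$\sqrt{2\lambda S^2/h}+\frac{7\lambda}{3(h-1)}$$
with probability at most $2e^{-\lambda}$.

Given $\hat b$, the variables $Z$ are i.i.d. in $[-2,2]$, and $\hat\mu_i-\mu_i=\bar Z-\mathbb EZ$. Rescale, apply the inequality to both signs, and note that $28/(3(h-1))\le10/h$ for $h\ge15$.

**(b)** Suppose $k\ge1$. Write $B_{ij}=c^Tf_j+e_j$ with $e\perp V$, so that $\|e\|=\operatorname{dist}(b_i,V)$. With sums over the draws in step 3, put
$$G=\frac kh\sum\frac{f_jf_j^T}{|f_j|^2},\qquad g=\frac kh\sum\frac{e_jf_j}{|f_j|^2}.$$
The normal equations read $G(\hat c-c)=g$.

The matrix $G$ is an average of $h$ independent positive semidefinite $k\times k$ matrices, each with norm at most $k$ and mean equal to the identity. For such an average, the matrix Chernoff bound [22] gives
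$$\mathbb P(\lambda_{\min}(G)\le1/2)\le ke^{-h/(8k)}\le1/80.$$
Since $e\perp V$, we have $\mathbb Eg=0$, and hence $\mathbb E|g|^2\le(k/h)\|e\|^2$. By Markov's inequality, $|g|^2\le\|e\|^2/4$ except with probability $4k/h\le1/80$. Outside these two exceptional events,
$$\|b_i-\hat b\|^2=\|e\|^2+|\hat c-c|^2\le2\operatorname{dist}(b_i,V)^2.$$
This bound is trivially true when $k=0$.

The links are $1$-Lipschitz, so $\mathbb E[S^2\mid\hat b]\le\|b_i-\hat b\|^2$. Thus $S^2\le40\|b_i-\hat b\|^2$ except with probability $1/40$. Altogether, $S^2\le80\operatorname{dist}(b_i,V)^2$ with probability at least $19/20$. ∎

## B Proof of Lemma 1

Let $s$ be the number of $\sigma_l$ exceeding $\epsilon$. Let $\eta_i$ be the squared distance from $b_i$ to the top $s$-dimensional right singular subspace. Then
$$\sum_{i=1}^n\eta_i=n\sum_{l>s}\sigma_l^2=n\epsilon^2\big(d_\epsilon(B)-s\big).$$

Put $\tau=k\epsilon^2n/|I|$. Let $T$ consist of the $k$ red rows together with $i$. Then $T$ is a uniform $(k+1)$-subset of $I$, and given $T$, the index $i$ is uniform in $T$.

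Let $\Gamma$ be the Gram matrix of the rows in $T$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. For $i\in T$, let $\zeta_i$ be the squared distance from $b_i$ to the span of the other rows in $T$. We have
$$\frac1{[(\Gamma+\tau\,\mathrm{Id})^{-1}]_{ii}}=\min_{c:\,c_i=1}c^T(\Gamma+\tau\,\mathrm{Id})c\ge\zeta_i+\tau .$$
Therefore $[\Gamma(\Gamma+\tau\,\mathrm{Id})^{-1}]_{ii}\ge\zeta_i/(\zeta_i+\tau)$, which exceeds $1/2$ when $\zeta_i>\tau$. Taking the trace,
$$\#\{i\in T:\zeta_i>\tau\}\le2\sum_l\frac{\gamma_l}{\gamma_l+\tau}\le2s+\frac2\tau\sum_{l>s}\gamma_l\le2s+\frac2\tau\sum_{i\in T}\eta_i .$$
The last step is the Eckart–Young theorem. Divide by $k+1$ and average over $T$. The probability in the lemma is at most
$$\frac{2s}{k+1}+\frac{2}{\tau|I|}\sum_{i\in I}\eta_i\le\frac{2d_\epsilon(B)}k.\qquad∎$$

## C Proof of Theorem 2

**Correctness.** The algorithm stops at the latest when $40\Delta\ge n$, so it calls Algorithm 1 at most $n^2\lambda$ times. Each call uses fresh randomness. By Theorem 1(a), the probability that any interval is wrong is at most $4n^2\lambda e^{-\lambda}\le4n^2e^{-\lambda/2}$.

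**Progress.** Consider a round with $\Delta\ge d_\epsilon(B)$ and $|I|>40\Delta$, and condition on the past. By Lemma 1 with $k=40\Delta$, a uniformly chosen blue row satisfies
$$\operatorname{dist}(b_i,V)^2\le40\Delta\epsilon^2n/|I|$$
with probability at least $19/20$.

Theorem 1(b) applies, because $\dim V\le\min(40\Delta,n)$ and $\ln(en)\le\lambda$. So for such a row, with probability at least $19/20$,
$$w\le\epsilon\sqrt{6400/2^{15}}+10/(2^{15}\Delta)\le\epsilon .$$
Each such round therefore divides the expected size of $I$ by at least $10$.

Let $\Delta^*$ be the first value in the doubling sequence that is at least $d_\epsilon(B)$. The algorithm passes beyond $\Delta^*$ with $I$ nonempty with probability at most $n10^{-\lambda}$.

**Cost.** A round makes at most $40\Delta m+2h|I|=O(\lambda\Delta(n+m))$ queries. Summing over all rounds up to $\Delta^*$ gives $O(\lambda^2\Delta^*(n+m))$, and $\Delta^*=O(d_\epsilon(B)+1/\epsilon)$. The total failure probability is at most $5n^2e^{-\lambda/2}\le\delta$. ∎

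## D Proof of Lemma 2

**Step 1: pairings.** Let $p'=p/(p-1)$. Call $X$ a *pairing matrix* if $X_{ij}=\sum_lf_{il}g_{jl}$ for complex vectors with $\|f_i\|_p\le1$ and $\|g_j\|_{p'}\le1$. We claim that $\|X\|_{S_\kappa}\le1$.

We use the three-lines theorem for Schatten norms [23, Chapter 2]. Suppose that a matrix function $X(\zeta)$ is analytic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Suppose also that its $S_2$ norm is at most $1$ on the left edge and its $S_1$ norm is at most $1$ on the right edge. Then $\|X(\vartheta)\|_{S_{2/(1+\vartheta)}}\le1$ for $0<\vartheta<1$.

Summing only over nonzero terms, define
$$X(\zeta)_{ij}=\sum_l\frac{f_{il}}{|f_{il}|}|f_{il}|^{p\zeta/2}\cdot\frac{g_{jl}}{|g_{jl}|}|g_{jl}|^{p'(1-\zeta/2)} .$$
On the left edge, every entry has modulus at most $\sum_l|g_{jl}|^{p'}\le1$, so the normalised $S_2$ norm is at most $1$. On the right edge, the entries are inner products of vectors in the Euclidean unit ball, so the normalised $S_1$ norm is at most $1$. Finally, $X(2/p)=X$ and $2/(1+2/p)=\kappa$. This proves the claim.

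**Step 2: writing $p$-th powers with pairings.** For nonzero reals $a,b$, let $s=\operatorname{sign}(ab)$. By homogeneity,
$$|a-b|^p-|a|^p-|b|^p=\big(|a||b|^{p-1}+|a|^{p-1}|b|\big)\,F_s(\ln|a/b|),\tag{5}$$
where
$$F_s(y)=\frac{|e^y-s|^p-e^{py}-1}{e^y+e^{(p-1)y}} .$$

The function $F_s$ is even and continuously differentiable. For $v=e^y$ near $0$, it equals $(A_s(v)-v^{p-1})/(1+v^{p-2})$. Here $A_s(v)=((1-sv)^p-1)/v$ is analytic near $0$, with $A_s(0)=-sp$. Hence both $F_s+sp$ and $F_s'$ are $O(e^{-\min(1,p-2)|y|})$.

In particular, both are square integrable. By Plancherel's theorem and Cauchy–Schwarz, the Fourier transform of $F_s+sp$ is integrable. Fourier inversion, with an atom at $0$ for the constant, shows that $F_s$ is the Fourier transform of a finite complex measure.

Now write $F_s=\frac12(F_++F_-)+\frac s2(F_+-F_-)$. For $\omega=(\xi,q)\in\mathbb R\times\{0,1\}$, put $\chi_\omega(a)=\operatorname{sign}(a)^q|a|^{\mathrm i\xi}$ for $a\ne0$, and $\chi_\omega(0)=0$. We obtain a complex measure $\nu$, of total variation at most $C_p$, with
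$$F_s(\ln|a/b|)=\int\chi_\omega(a)\overline{\chi_\omega(b)}\,\nu(d\omega).$$
With this substitution, (5) also holds when $ab=0$.

Translate $z$ to the origin and sum (5) over coordinates. This gives
$$D_{ij}^p-\rho_i^p-\rho_j^p=\rho_i\rho_j^{p-1}P_{ij}+\rho_i^{p-1}\rho_jP'_{ij},$$
where
$$P_{ij}=\int\sum_l\frac{|x_{il}|\chi_\omega(x_{il})}{\rho_i}\cdot\frac{|x_{jl}|^{p-1}\overline{\chi_\omega(x_{jl})}}{\rho_j^{p-1}}\ \nu(d\omega).$$
The matrix $P'$ is defined with the exponents $1$ and $p-1$ exchanged. Columns with $\rho_j=0$ are set to zero in both.

Since $(p-1)p'=p$, the integrand of $P$ is a pairing matrix, and that of $P'$ is the transpose of one. By Step 1, $\|P\|_{S_\kappa}$ and $\|P'\|_{S_\kappa}$ are at most $C_p$.

**Step 3: the normalisation.** With $\theta_{ij}=\rho_i/(\rho_i+\rho_j)$,
$$pB^z_{ij}=\theta_{ij}^{p-1}+(1-\theta_{ij})^{p-1}P_{ij}+\theta_{ij}^{p-2}(1-\theta_{ij})P'_{ij}.\tag{6}$$
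Each of the three coefficients has the form
$$g(\theta_{ij})=g(0)+\int_0^1g'(t)\mathbf 1\{\theta_{ij}>t\}\,dt,\qquad |g(0)|+\int_0^1|g'|\le2.$$

Sort the columns by increasing $\rho_j$. Each row of the mask $\mathbf 1\{\theta_{ij}>t\}$ is then a prefix. Split each prefix into dyadic intervals, using at most one interval of each length. This splits the mask into at most $1+\log_2m$ masks. Each is a union of rectangles with disjoint row sets and disjoint column sets.

Restricting a matrix $X$ to such a union gives $\mathbb E[UXU']$. Here $U$ and $U'$ are diagonal, carry one independent random sign per rectangle, and are zero elsewhere. The restriction therefore does not increase the $S_\kappa$ norm.

It follows that entrywise multiplication by $g(\theta_{ij})$ increases this norm by a factor of at most $2(1+\log_2m)$. Apply this in (6) to $P$, to $P'$, and to the all-ones matrix, whose norm is $1$. ∎

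## E Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** If $\ell\ge2$ belongs to $H_i$, then $z_\ell$ is strictly closer to $x_i$ than each of $z_2,\dots,z_{\lfloor\ell/2\rfloor}$. By exchangeability, this has probability at most $1/\lfloor\ell/2\rfloor\le3/\ell$. Summing over $\ell$ proves the first claim.

For the second, note that in any prefix of the centres, the first one at minimum distance from $x_i$ has its index in $H_i$. Let $\ell_0$ be this index for the full list, so that $D(x_i,z_{\ell_0})=t_i$.

If $\ell_0\notin H_j$, let $\ell_1\in H_j$ be the corresponding index for $x_j$ in the prefix $\ell\le\ell_0/2$. Then
$$D(x_j,z_{\ell_1})\le D(x_j,z_{\ell_0})\le t_i+D_{ij}.$$
Repeat with the roles of $i$ and $j$ exchanged. The index at least halves each time, and $1\in H_i\cap H_j$. So after $u\le\log_2M$ steps we reach a common index. Its centre lies within $t_i+uD_{ij}$ of one point and within $t_i+(u+1)D_{ij}$ of the other. The sum is at most $(2u+3)\tilde D_{ij}$. ∎

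**Proof of Theorem 4.** If $\epsilon<1/n$, read all distances. Otherwise, choose $z_1$ with $u=7$ and take $M=1+\lceil(16/\epsilon)\ln(100n)\rceil$. Then $\log M=O(\log n)$. Define
$$J_\ell=\{j:\ell\in H_j\},\qquad W=\frac1n\sum_\ell|J_\ell|\ge1 .$$
Each of the following events has probability at least $0.99$.

- The bounds (2) hold.
- $W\le100(1+3\ln M)$. This follows from Lemma 3 and Markov's inequality.
- For every $i$, at most $\epsilon n/16$ indices $j$ have $D_{ij}<t_i$. If this fails for $i$, none of its $\lceil\epsilon n/16\rceil$ nearest indices was drawn, with ties broken in a fixed order. That has probability at most $1/(100n)$.

Assume all three. Since $t_i\le r_i\le4a_i$, the average $\tilde a_i=\frac1n\sum_j\tilde D_{ij}$ satisfies
$$0\le\tilde a_i-a_i\le\epsilon a_i/4 .\tag{7}$$
If $t_i=0$, then $x_i$ coincides with a centre and $a_i$ is already known. We consider only rows with $t_i>0$.

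*The links.* Let $\ell(i,j)\in H_i\cap H_j$ minimise $D(x_i,z_\ell)+D(x_j,z_\ell)$. Finding it needs no further queries.

Fix $\ell$ and write $\rho_j=D(x_j,z_\ell)$. Consider the matrix $B^{z_\ell}$ from (4), with rows $\{i\in J_\ell:t_i>0\}$ and columns $J_\ell$. Each entry costs one distance query.

If $\ell(i,j)\ne\ell$, set $\phi_{ij}=0$. Otherwise, let $L_{ij}=\max\{t_i,(\rho_i+\rho_j)/\Lambda\}$ and set
$$\phi_{ij}(b)=\Lambda^{1-p}\,\mathrm{clip}\left(\frac{\max\{L_{ij}^p,\ \rho_j^p+p\rho_i(\rho_i+\rho_j)^{p-1}b\}^{1/p}-\rho_j}{\rho_i}\right).$$
On $[L_{ij}^p,\infty)$, the derivative of the $p$-th root is at most $L_{ij}^{1-p}/p$. Since $L_{ij}\ge(\rho_i+\rho_j)/\Lambda$, the link is $1$-Lipschitz.

Lemma 3 gives $\max(L_{ij},D_{ij})=\tilde D_{ij}$. The triangle inequality and $t_i\le\rho_i$ give $|\tilde D_{ij}-\rho_j|\le\rho_i$. Hence
$$\phi_{ij}(B^{z_\ell}_{ij})=\Lambda^{1-p}(\tilde D_{ij}-\rho_j)/\rho_i .$$
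Writing $\mu_i^{(\ell)}$ for the row averages of this model, we obtain
$$\tilde a_i=\frac1n\sum_jD(x_j,z_{\ell(i,j)})+\Lambda^{p-1}\sum_{\ell\in H_i}D(x_i,z_\ell)\frac{|J_\ell|}n\,\mu_i^{(\ell)} .\tag{8}$$
Only the $\mu_i^{(\ell)}$ are unknown on the right.

*Accuracy.* Run Algorithm 2 on each model that has a row, with accuracy $\epsilon'=\epsilon/(8W\Lambda^{p-1})$ and failure probability $1/(100M)$. Substitute the estimates in (8).

For $\ell\in H_i$, we have $D(x_i,z_\ell)\le r_i\le4a_i$. So the error in (8) is at most $4a_i\Lambda^{p-1}W\epsilon'=\epsilon a_i/2$. Together with (7), this gives relative error at most $\epsilon$. The total failure probability is at most $0.04$.

*Cost.* Reading the centres takes $O(nM)$ queries. By Lemma 2 and (1), each model has $d_{\epsilon'}\le(C_p\log n/\epsilon')^\kappa$. Theorem 2 bounds the remaining cost by
$$C_p\sum_\ell|J_\ell|\Big(\frac{\log n}{\epsilon'}\Big)^\kappa\log^2n\le C_p\,n\,\epsilon^{-\kappa}\,W^{1+\kappa}\Lambda^{(p-1)\kappa}\log^{\kappa+2}n .$$
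Both $W$ and $\Lambda$ are $O(\log n)$, and $\kappa<2$. The stated bound follows. ∎

## F Proofs of Theorems 5 and 6

### F.1 A hidden row

Let $X\in\{0,1\}^{N\times d}$, with $N\ge8$ and $d$ a multiple of $4$. One uniformly chosen row is special. Given its index, the rows are independent, and each is uniform among the vectors of a prescribed weight. We use two cases.

- *Sparse:* ordinary rows have weight $0$, and the special row has weight $1$.
- *Balanced:* $d=16t^2$ for an integer $t\ge1$. Ordinary rows have weight $d/2$, and the special row has weight $d/2+t$.

**Lemma 4.** *In either case, an algorithm that reads at most $Nd/16$ bits finds the special row with probability at most $5/8$.*

*Proof.* First consider reading at most $d/4$ distinct bits of a single row. We claim that the transcripts for an ordinary and a special row are within total variation $1/4$. In the sparse case, the $1$ is found with probability at most $1/4$.

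In the balanced case, condition on any history. The next new bit of an ordinary row equals $1$ with some probability $q\in[1/3,2/3]$. For a special row, this probability is larger by at most $4t/(3d)$. The Kullback–Leibler divergence of the step is thus at most
$$\frac{(4t/(3d))^2}{q(1-q)}\le\frac{8t^2}{d^2}.$$
The total divergence is at most $2t^2/d=1/8$, and Pinsker's inequality proves the claim.

Let $E_i$ be the event that the algorithm reads at most $d/4$ bits of row $i$ and does not output $i$. In any run, at most $N/4+1$ of these events fail. So when all rows are ordinary, the average of $\mathbb P(E_i)$ over $i$ is at least $5/8$.

The event $E_i$ can be decided by simulating the other rows and reading at most $d/4$ bits of row $i$. Making row $i$ special therefore lowers its probability by at most $1/4$. The algorithm errs with probability at least $3/8$. ∎

### F.2 Proof of Theorem 5

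For $d\le n/8$, put $c=\lfloor7n/(8d)\rfloor$ and $N=n-cd$. Then $cd\ge3n/4$ and $n/8\le N\le n/4$. The dataset has one *candidate* for each row of $X$, and $c$ copies of a *site* for each column.

We arrange that each distance is determined by at most one bit of $X$, and that the special candidate is the only $(1+\epsilon)$-medoid. Lemma 4 then forces more than $nd/128$ queries.

**The case $2<p\le\infty$.** Use the balanced case. We want all distances between different candidates and sites to equal $1$, with one exception: candidate $i$ and site $k$ are at distance $1-\gamma$ when $X_{ik}=1$.

For $\gamma=1/2$ these distances form a metric, and every finite metric embeds isometrically in $\ell_\infty$.

For finite $p$, define $\alpha,\beta>0$ by
$$\alpha^p=\frac{1-2^{2-p}}d,\qquad\beta^p=\frac{2^{2-p}}d .$$
Let $\xi_1,\dots,\xi_N$ be the coordinate functions on $\Omega=\{-1,1\}^N$, with the uniform probability measure. The $\ell_p$-sum $\mathbb R^d\oplus L_p(\Omega)^d\oplus\mathbb R^N$ is isometric to a finite-dimensional $\ell_p$ space. Let $w_i$ be the weight of row $i$. Place site $k$ at $(e_k,0,0)$ and candidate $i$ at
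$$\Big((\alpha X_{ik})_k,\ (\beta X_{ik}\xi_i)_k,\ (1-w_i/d)^{1/p}e_i\Big).$$
Each candidate has norm $1$.

For candidates $i\ne j$, consider the contribution of index $k$ to the $p$-th power of their distance. It is $0$ if both bits are zero, $\alpha^p+\beta^p=1/d$ if exactly one bit is one, and $2^{p-1}\beta^p=2/d$ if both are one. These contributions sum to $(w_i+w_j)/d$. The last block brings the total to exactly $2$.

The $p$-th power of the distance is also $2$ between different sites, and between candidate $i$ and site $k$ when $X_{ik}=0$. When $X_{ik}=1$, it is
$$1-\alpha^p+(1-\alpha)^p\le2-\alpha .$$
Scaling by $2^{-1/p}$ gives the desired distances, with $(1-\gamma)^p\le1-\alpha/2$. Thus $\gamma\ge\alpha/(2p)\ge c_pd^{-1/p}$ for some $c_p>0$.

A candidate of weight $w$ has distance sum $n-1-\gamma cw$. For an ordinary candidate, this is less than $n-3\gamma n/8$. A copy of a site has distance sum at least $n-c-\gamma N$. This is at least $n-3\gamma n/8$ once $\gamma d\ge8$, which holds for $d$ large in terms of $p$.

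The special candidate therefore beats every other point by at least
$$\gamma ct\ge\frac{3\gamma n}{16\sqrt d}.$$
Its own distance sum is below $n$. So it is the only $(1+\epsilon)$-medoid whenever $\epsilon\le3\gamma/(16\sqrt d)$. Since $1/2+1/p=1/\kappa(p)$, we can choose $d=16t^2$ of order $\min\{n,\epsilon^{-\kappa(p)}\}$.

**The case $1\le p\le2$ and the Jaccard distance.** Use the sparse case with $d\ge32$. Represent candidate $i$ by the set $\{o,u_i\}$ and site $k$ by $\{v_k,v_k'\}$, with all symbols distinct. If $X_{ik}=1$, replace $u_i$ by $v_k$. For $\ell_p$, use the indicator vectors of these sets.

After scaling, disjoint sets are at distance $1$, and sets sharing one element are at distance $1-\gamma$. Here $\gamma=1-2^{-1/p}$ for $\ell_p$ and $\gamma=1/3$ for Jaccard, so $\gamma\in[1/4,1/2]$.

An ordinary candidate has distance sum $n-1-\gamma(N-1)$. A copy of a site has distance sum at least $n-c-\gamma$. This is no smaller, because $c\le n/32\le\gamma N$ and $2\gamma\le1$.

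The special candidate improves on an ordinary one by $\gamma c\ge3n/(16d)$. It is thus the only $(1+\epsilon)$-medoid whenever $\epsilon\le3/(16d)$. We can choose $d$ of order $\min\{n,1/\epsilon\}$. ∎

### F.3 Proof of Theorem 6

Take $N=n$. Form $B$ by repeating each column of $X$ exactly $\lfloor n/d\rfloor\ge n/(2d)$ times and padding with zero columns. If the special row's average exceeds the others by more than $2\epsilon$, estimates of accuracy $\epsilon$ identify it, so Lemma 4 applies.

In the sparse case, $B$ has rank one, so $d_\epsilon(B)\le1$ by (1). The gap is at least $1/(2d)$. Taking $d$ to be the largest multiple of $4$ below $1/(4\epsilon)$ gives the bound $\Omega(n/\epsilon)$. This proves the theorem when $\Delta\le1/\epsilon$.

For $\Delta>1/\epsilon$, use the balanced case with the largest $d=16t^2\le\Delta/300$. Then $d_\epsilon(B)\le d\le\Delta$. The gap is at least $1/(8\sqrt d)$, which exceeds $2\epsilon$ because $\Delta\le\epsilon^{-2}$. This gives the bound $\Omega(n\Delta)$. ∎
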